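# EXACT POSTERIOR FROM A BIASED GRADIENT ESTIMATOR BETWEEN STRAIGHT-THROUGH AND ZGR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient estimators for discrete variables are designed to come close to the true gradient. We show that in Bayesian learning of quantized weights the true gradient is the wrong target, and we identify the right one. We consider a linear model with $n$ weights from a finite alphabet and a rotationally invariant design with an arbitrary bounded spectrum. The estimator is $(1-\lambda)\,\mathrm{ST}+\lambda\,\mathrm{ZGR}$, a mixture of straight-through and zero-temperature Gumbel-Rao. Variational training with one sample per step, started at the prior and annealed to an explicit $\lambda_*\in(0,1)$, returns the true posterior marginals to any accuracy. The number of passes does not depend on $n$. This holds at every noise level if the model has no phase transition, and for every spectrum if the mean curvature of the loss is below an explicit constant. Under the same conditions, all stationary points of ST and of every unbiased estimator stay away from the posterior.

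## 1 INTRODUCTION

Models with quantized weights or discrete latent codes are trained by minimizing an expectation over discrete variables, whose gradient has to be estimated. REINFORCE (Williams, 1992) is unbiased but noisy. Straight-through (ST; Bengio et al., 2013), Gumbel-Softmax (Jang et al., 2017) and Gumbel-Rao (Paulus et al., 2021) use backpropagation and accept a bias.

Anonymous (2023) computed the zero-temperature limit of Gumbel-Rao, called ZGR. It is the average of ST and DARN (Gregor et al., 2014), and their biases cancel on quadratic losses. ReinMax (Liu et al., 2023) has the same accuracy. Later work lowers the variance (Hooper & Shekhovtsov, 2026; Wang & Bui, 2026) or raises the order of accuracy (He & Wu, 2026). Throughout this line of work, bias is a price paid for low variance.

The ZGR paper ends by naming Bayesian learning of quantized weights as a problem where ZGR might beat both REINFORCE and ST. We study this problem and find that none of the three recovers the posterior, while one point strictly between ST and ZGR does (Table 1). A factorized distribution overstates the cost of changing one weight, because it does not let the other weights compensate. ST leaves out the curvature part of this cost altogether. With the right share of ST, the two errors cancel.

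**Table 1:** Variational learning of quantized weights under the conditions of Theorem 2.

| Estimator | Weight $\lambda$ of the curvature term | Can reach the posterior marginals |
|---|---|---|
| ST | $0$ | ✗ |
| ZGR, REINFORCE, any unbiased estimator | $1$ | ✗ |
| DARN | $2$ | ✗ |
| $(1-\lambda_*)\,\mathrm{ST}+\lambda_*\,\mathrm{ZGR}$ | $\lambda_*\in(0,1)$ | ✓ |

That factorized variational inference can fail in high dimension is known (Ghorbani et al., 2019). So is the remedy, the Onsager term of the Thouless–Anderson–Palmer (TAP) equations (Opper & Winther, 2001). These equations are usually solved by message passing. For our model this is VAMP (Ma & Ping, 2017; Rangan et al., 2019), which solves a real-valued linear system at each step.

The closest result on gradient methods is by Celentano et al. (2023). For i.i.d. Gaussian designs they prove that the TAP free energy is locally convex, and that natural gradient descent converges after a warm start by message passing.

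The posterior of our model has a replica prediction (Takeda et al., 2006). It has been proved for Gaussian designs (Reeves & Pfister, 2019), for certain matrix products (Barbier et al., 2018), and when the spectrum of the Hessian lies in a short interval (Li et al., 2024).

We make three contributions.

- Single-sample training converges from the prior, with no message passing, for general spectra and in regimes where the objective is nonconvex (Theorem 1).
- Its output is the true posterior marginals (Theorem 2). The proof also establishes the replica prediction without any restriction on the width of the spectrum.
- The bias that achieves this is unique (Theorem 3).

## 2 Background

Let $\mathcal K\subset\mathbb R$ be a finite alphabet with at least two letters. Every distribution on it has variance at most $V_{\max}=\operatorname{diam}(\mathcal K)^2/4$. We write $\|x\|_n^2=\frac1n\sum_i|x_i|^2$. The symbol $\doteq$ denotes equality of functions of $k\in\mathcal K$ up to an additive constant.

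**Model** Weight $i$ has prior $\pi_i=\operatorname{softmax}(\ell_i)$. The known logits $\ell_i\in\mathbb R^{\mathcal K}$ are i.i.d. with a finite second moment, which includes the case of one common prior. The true weights $w_i\sim\pi_i$ are independent. We observe $A\in\mathbb R^{N\times n}$ and

$$y=Aw+\sigma z,\qquad z\sim\mathcal N(0,I).$$

The design is $A=U\Sigma O$, in singular value form, with $O$ Haar orthogonal and independent of $(U,\Sigma)$. The design, the noise and $(\ell,w)$ are independent.

As $n\to\infty$, the eigenvalues $a_j$ of $A^{\mathsf T}A$ are at most $a_{\max}$ with probability tending to one. Their empirical law converges in probability to that of a non-constant variable $a$ with mean $\bar a$.

With the precision $s_*=\sigma^{-2}$, the loss is $\mathcal L(x)=\frac{s_*}2\|y-Ax\|^2$. We denote its Hessian by $H$. The goal is to compute the marginals $q^{\rm post}_i(k)=\mathbb P(w_i=k\mid \ell,A,y)$.

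**Variational learning** Let $q=\prod_i q_i$, where $q_i=\operatorname{softmax}(\theta_i)$ has mean $m_i$. The negative evidence lower bound (ELBO) is $\mathbb E_q\mathcal L+\mathrm{KL}(q\|\pi)$. It is commonly minimized by mirror descent (Meng et al., 2020; Shekhovtsov & Yanush, 2021):

$$\theta_i\leftarrow(1-\rho)\,\theta_i+\rho\,(\ell_i-J_i).\tag{1}$$

Here $\rho$ is the step size and $J_i(k)$ estimates $\partial\,\mathbb E_q\mathcal L/\partial q_i(k)$. We call $q$ *stationary* if $\theta_i\doteq\ell_i-\mathbb E[J_i]$ for all $i$.

**ST, DARN and ZGR** Draw $x\sim q$ and compute $g=\nabla\mathcal L(x)$ in one forward-backward pass. The three estimators are

$$J^{\rm ST}_i(k)=g_i\,k,\qquad J^{\rm DARN}_i(k)=g_i\,(k-m_i)\frac{[\![x_i=k]\!]}{q_i(k)},\qquad J^{\rm ZGR}=\tfrac12\big(J^{\rm ST}+J^{\rm DARN}\big).$$

**Scalar channel** Let $(\ell,w)$ be a single prior and weight. For $\gamma>0$ observe $h=\gamma w+\sqrt\gamma Z$, with $Z$ an independent standard Gaussian. The posterior of $w$ is

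$$q^\gamma(k)\propto\exp\big(\ell(k)+hk-\gamma k^2/2\big).\tag{2}$$

We denote its mean by $m^\gamma$ and its variance by $V_1$.

## 3 Method

We first describe the estimator and its parameter, then state the guarantees. All proofs are in Appendix A.

### 3.1 Estimator with a Prescribed Bias

Define

$$\boxed{J^\lambda=(1-\lambda)J^{\rm ST}+\lambda J^{\rm ZGR}.}$$

It costs the same as ZGR. In expectation it is the Runge–Kutta family of Wang & Bui (2026), whose experiments found the best training ELBO near $\lambda=1$.

**Proposition 1.** For a quadratic loss,

$$\mathbb E[J^\lambda_i(k)]\doteq k\,\nabla_i\mathcal L(m)+\tfrac\lambda2H_{ii}(k-m_i)^2.\tag{3}$$

The true gradient is the case $\lambda=1$.

Training with $J^\lambda$ therefore descends $(1-\lambda)\mathcal L(m)+\lambda\,\mathbb E_q\mathcal L+\mathrm{KL}(q\|\pi)$. This objective need not be convex.

### 3.2 Choice of $\lambda$

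For $\gamma>0$ put $v=\mathbb E V_1$ and $\kappa=1/v-\gamma$. Let $s=s(\gamma)$ be the solution, if there is one, of

$$\mathbb E V_2=v,\qquad\text{where } V_2=\frac1{sa+\kappa}.\tag{4}$$

These are the fixed-point equations of VAMP, parametrized by $\gamma$. Set

$$\lambda(\gamma)=\frac{\gamma}{s(\gamma)\,\bar a},\qquad \chi(\gamma)=\frac{\operatorname{Var}V_1\,\operatorname{Var}V_2}{v^4}.$$

Lemma A.1 shows that $0<\lambda(\gamma)<1$.

We call $\gamma$ *stable* if $s(\gamma)$ exists and $\chi(\gamma)<1$. This is equivalent to $s'(\gamma)>0$, so stability is lost where the solution curve folds at a phase transition. We call the precision $s_*$ *regular* if $s_*=s(\gamma_*)$ for some $\gamma_*$ such that all of $(0,\gamma_*]$ is stable. In that case we write $\lambda_*=\lambda(\gamma_*)$, $q^*=q^{\gamma_*}$ and $m^*=m^{\gamma_*}$.

**Training procedure** Draw one vector $z'\sim\mathcal N(0,I)$. For $s\le s_*$ define the loss with noisier labels

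$$\mathcal L_s(x)=\tfrac s2\big\|y+\sqrt{1/s-1/s_*}\;z'-Ax\big\|^2.$$

A *schedule* is a finite list $\gamma_0<\dots<\gamma_M=\gamma_*$ with durations $T_0,\dots,T_M$. Start at $\theta=\ell$. In stage $j$, make $\lceil T_j/\rho\rceil$ updates (1), each with one sample of $J^{\lambda(\gamma_j)}$ for the loss $\mathcal L_{s(\gamma_j)}$. The last stage uses the original labels and $\lambda_*$.

### 3.3 Guarantees

In the following statements $v$, $\kappa$, $h$ and $V_2$ are taken at $\gamma_*$.

**Theorem 1** (Convergence)**.** *Let $s_*$ be regular and $\varepsilon>0$. There are a schedule and a step size, both independent of $n$, such that for all large $n$ the output $q$, with mean $m$, satisfies*

$$\mathbb E\,W_2\Big(\tfrac1n\sum_i\delta_{(w_i,q_i)},\ \operatorname{Law}(w,q^*)\Big)\le\varepsilon,\qquad \Big|\tfrac1n\mathbb E\|A(m-w)\|^2-\mathbb E[aV_2]\Big|\le\varepsilon,$$

*where $W_2$ is the Wasserstein distance. If $\gamma_*<1/V_{\max}$, one stage suffices.*

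So each learned distribution behaves like the posterior in the scalar channel (2). The next theorem shows that the data contain no further information about the individual weights.

**Theorem 2** (Exact posterior)**.** *Assume one of the following:*

*(i) every $\gamma>0$ is stable, and $\sigma>0$ is arbitrary;*

*(ii) $s_*\bar a\,V_{\max}\le\frac12$, and the spectrum is otherwise arbitrary.*

*Then $s_*$ is regular. For every $\varepsilon>0$ there are a schedule and a step size, independent of $n$, such that*

$$\limsup_{n\to\infty}\ \mathbb E\|q-q^{\rm post}\|_n^2\le\varepsilon.$$

*Moreover, the conditional entropy satisfies*

$$\tfrac1n\operatorname{Ent}(w\mid\ell,A,y)\to\operatorname{Ent}(w\mid\ell,h)-\tfrac12\mathbb E\log\big(v(s_*a+\kappa)\big).$$

Condition (ii) restricts only the mean eigenvalue of the Hessian. It allows a Hessian of low rank with very stiff directions.

For the converse, consider any backward rule $J_i(k)=g_i\,B(k;x_i,q_i)$ that is unbiased for linear losses. On a quadratic loss its mean has the form

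$$\mathbb E[J_i(k)]\doteq k\,\nabla_i\mathcal L(m)+H_{ii}\,C(k;q_i),\tag{5}$$

with $C(k;q_i)=\mathbb E[(x_i-m_i)B(k;x_i,q_i)]$. By Proposition 1, every unbiased estimator also has a mean of the form (5), however it is computed.

**Theorem 3** (The bias is necessary)**.** *Assume (i) or (ii). Let an estimator have mean (5), with $C$ continuous on the open simplex. Unless $C(k;q^*)\doteq\frac{\lambda_*}2(k-m^*)^2$ almost surely, every choice of its stationary points $q$ satisfies*

$$\liminf_{n\to\infty}\mathbb E\|q-q^{\rm post}\|_n^2>0.$$

*In particular, this holds for $J^\lambda$ with any $\lambda\ne\lambda_*$ and for every unbiased estimator.*

The conclusion covers the global maximizer of the ELBO. Neither variance reduction nor a better optimizer can remove this error.

## 4 Examples

Let $\alpha_c=\max_{\gamma>0}\gamma^2\,\mathbb EV_1^2$. This constant depends only on the prior. For uniform $\pm1$ weights it is numerically about $0.68$ (Jeon et al., 2015).

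**Corollary 1.** Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries and let $N/n\to\alpha\in(0,\infty)$. Condition (i) holds if $\alpha>\alpha_c$, and condition (ii) holds if $\sigma^2\ge2\alpha V_{\max}$. In both cases

$$\lambda_*=\frac{\sigma^2}{\sigma^2+v}.$$

Thus $\lambda_*$ is the fraction of the optimal test error that is due to label noise. For uniform $\pm1$ weights and $\sigma^2=2\alpha$, it tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$. The correct estimator is close to ST when the model is heavily overparametrized and close to ZGR when examples are plentiful.

**Corollary 2.** Condition (i) holds for every spectrum supported in an interval $[a_0,ca_0]$ with $a_0>0$ and $c\le1+2/\sqrt{\alpha_c}$.

## 5 Discussion / Conclusion

The decomposition of ZGR into ST and DARN makes the curvature term of the gradient adjustable at no cost. The value that removes the bias of the gradient differs from the value that removes the error of the posterior. Benchmarks based on gradient error or on the training ELBO favor the first value, so they can rank estimators incorrectly for Bayesian learning.

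The results have limits. They concern a well-specified linear model, and we prove nothing about deep networks. The schedule uses the limiting spectrum. The number of passes is independent of $n$, but we do not quantify it. Finally, we do not know whether training can continue past a fold of $s(\gamma)$, as VAMP can.

## Reproducibility Statement

The paper contains no experiments. Besides textbook results, the proofs use the following two facts.

**F1** (Guo et al., 2005; 2011). Let $X$ be a finitely supported random vector, observed as $\sqrt t\,X+\mathcal N(0,I)$, possibly with side information. The derivative in $t$ of the conditional mutual information is half the minimum mean squared error of $X$. In the scalar channel, $v'(\gamma)=-\mathbb EV_1^2$.

**F2** (Rangan et al., 2019). Suppose we observe products $Ou$ or $O^{\mathsf T}u$, where each $u$ is determined by earlier observations and by variables independent of $O$. Then $O$ is conditionally uniform among the orthogonal matrices consistent with the observations.

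## References

Anonymous. Cold Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. Manuscript, 2023. A later version appeared at *ICML* 2023 (A. Shekhovtsov).

J. Barbier, N. Macris, A. Maillard, and F. Krzakala. The mutual information in random linear estimation beyond i.i.d. matrices. In *ISIT*, 2018.

Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.

M. Celentano, Z. Fan, L. Lin, and S. Mei. Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Commun. Pure Appl. Math.*, 2024.

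Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. In *ISIT*, 2014.

B. Ghorbani, H. Javadi, and A. Montanari. An instability in variational inference for topic models. In *ICML*, 2019.

K. Gregor, I. Danihelka, A. Mnih, C. Blundell, and D. Wierstra. Deep autoregressive networks. In *ICML*, 2014.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

J. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-softmax. In *ICLR*, 2017.

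C. Jeon, R. Ghods, A. Maleki, and C. Studer. Optimality of large MIMO detection via approximate message passing. In *ISIT*, 2015.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

Y. Li, Z. Fan, S. Sen, and Y. Wu. Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature. *IEEE Trans. Inf. Theory*, 2024.

L. Liu, S. Liang, and L. Ping. On capacity optimality of OAMP: Beyond IID sensing matrices and Gaussian signaling. Preprint, 2021.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

X. Meng, R. Bachmann, and M. E. Khan. Training binary neural networks using the Bayesian learning rule. In *ICML*, 2020.

M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*, 2001.

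M. B. Paulus, C. J. Maddison, and A. Krause. Rao-Blackwellizing the straight-through Gumbel-softmax gradient estimator. In *ICLR*, 2021.

S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

A. Shekhovtsov and V. Yanush. Reintroducing straight-through estimators as principled methods for stochastic binary networks. In *GCPR*, 2021.

K. Takeda, S. Uda, and Y. Kabashima. Analysis of CDMA systems that are characterized by eigenvalue spectrum. *Europhys. Lett.*, 2006.

D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

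# A Proofs

We condition throughout on $\max_ja_j\le a_{\max}$. This event depends only on $\Sigma$, has probability tending to one, and does not change the posterior given $A$. The expectations in Theorem 1 are understood under this conditioning. Constants $c,C>0$ never depend on $n$.

## A.1 Estimator and Scalar Equations

*Proof of Proposition 1.* The gradient is affine and the coordinates of $x$ are independent. Hence

$$\mathbb E[g_i\mid x_i=k]=\nabla_i\mathcal L(m)+H_{ii}(k-m_i).$$

It follows that $\mathbb E J^{\rm ST}_i(k)=k\nabla_i\mathcal L(m)$ and $\mathbb EJ_i^{\rm DARN}(k)\doteq k\nabla_i\mathcal L(m)+H_{ii}(k-m_i)^2$. Their weights in $J^\lambda$ are $1-\lambda/2$ and $\lambda/2$, which gives (3). The true gradient is $\mathbb E[\mathcal L(x)\mid x_i=k]$, and expanding it around $m$ gives (3) with $\lambda=1$. □

**Lemma A.1.** *The following hold, with constants independent of the prior.*

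1. *$\kappa\ge1/V_{\max}$ and $v\le C\exp(-c\gamma)$.*
2. *$s(\gamma)$ exists if and only if $\gamma v<\mathbb P(a>0)$. It is then unique, and $\gamma<s\bar a$.*
3. *If $\gamma v\le c$, then $\kappa v\ge\frac12$ and $s\le2\gamma/\bar a$.*
4. *$\mathbb E[aV_2^2]\,s'(\gamma)=v^2(1-\chi)$.*
5. *$\chi<V_{\max}\min\Big\{\dfrac{s\bar a}{4(\kappa v)^3},\ \dfrac{v\,s^2a_{\max}^2}{(\kappa v)^4}\Big\}$.*

*Proof.* 1. The best linear estimate given $\ell$ shows $v\le1/(\gamma+1/V_{\max})$. Rounding $h/\gamma$ to the nearest letter gives the second bound.

2. Since $\kappa v=1-\gamma v$, equation (4) is equivalent to

$$\mathbb E\frac{sa}{sa+\kappa}=\gamma v.\tag{6}$$

The left side increases from $0$ to $\mathbb P(a>0)$ as a function of $s/\kappa$. Strict Jensen's inequality gives $v>1/(s\bar a+\kappa)$, that is, $\gamma<s\bar a$.

3. If $\gamma v$ is small, (6) forces $sa_{\max}\le\kappa$. Then $s\bar a/(2\kappa)\le\gamma v$, and $\frac12\le\kappa v\le1$.

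4. Put $r_j=\operatorname{Var}V_j/v^2$, so that $\chi=r_1r_2$. By F1, $v'=-v^2(1+r_1)$ and $\kappa'=r_1$. Differentiating (4) gives $\mathbb E[aV_2^2]s'+v^2(1+r_2)r_1=v^2(1+r_1)$.

5. We have $\operatorname{Var}V_1<V_{\max}v$ and

$$\operatorname{Var}V_2\le\mathbb E\Big(\frac1\kappa-V_2\Big)^2=\mathbb E\frac{(sa)^2}{\kappa^2(sa+\kappa)^2}\le\min\Big\{\frac{s\bar a}{4\kappa^3},\frac{s^2a_{\max}^2}{\kappa^4}\Big\}.\qquad□$$

## A.2 Limit Space

There are standard Gaussian vectors $\xi,\xi'\in\mathbb R^n$, independent of each other and of $(O,a,\ell,w)$, such that

$$\nabla\mathcal L_s(x)=O^{\mathsf T}\big[sa\,O(x-w)-\sqrt{sa}\,\xi_s\big],\qquad \xi_s=\sqrt{s/s_*}\,\xi+\sqrt{1-s/s_*}\,\xi'.\tag{7}$$

Products with $a$ are coordinatewise. Vectors indexed by weights belong to *side 1*, and vectors indexed by eigenvalues belong to *side 2*.

The next lemma replaces $O$ by one fixed operator. It uses the conditioning method of Bolthausen (2014) and Rangan et al. (2019). Chizat et al. (2024) use a limit operator in a similar way for i.i.d. matrices. For sequences of random vectors, put $\operatorname{dist}(x,x')=\limsup_n\mathbb E\min(1,\|x-x'\|_n)$.

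**Lemma A.2.** *There exist:*

- *two $L^2$ spaces of random variables, $\mathcal H_1$ containing $\ell(k),w$ and $\mathcal H_2$ containing $a,\xi,\xi'$;*
- *nonzero closed subspaces $\mathcal G_j\subset\mathcal H_j$ of centered jointly Gaussian variables, with $\mathcal G_1$ independent of $(\ell,w)$ and $\mathcal G_2$ independent of $(a,\xi,\xi')$;*
- *a unitary map $\mathcal O:\mathcal H_1\to\mathcal H_2$ with $\mathcal O\mathcal G_1=\mathcal G_2^\perp$;*
- *a relation $x\rightsquigarrow X$ between sequences of vectors on side $j$ and elements of $\mathcal H_j$.*

*The vectors $\ell(k),w,a,\xi,\xi'$ are related to their namesakes. The relation is preserved by coordinatewise Lipschitz maps, by multiplication with continuous functions of $a$, and by $O$ and $O^{\mathsf T}$, which act as $\mathcal O$ and $\mathcal O^{-1}$. It is closed under simultaneous limits in $\operatorname{dist}$ and $L^2$. It implies that joint empirical laws on each side converge in $W_2$, in probability.*

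*Proof.* We build orthonormal systems $(u_l)$ on side 1 and $(u'_l)$ on side 2, starting from the listed variables.

A step from side 1 takes a bounded Lipschitz function of the existing side-1 variables and subtracts its projection on the existing $u_l$. If the remainder is nonzero, its normalization is the next $u_l$. The partner $u'_l$ is a new standard Gaussian, independent of all existing side-2 variables. A step from side 2 is symmetric.

Enumerate the steps so that, on each side, every member of a countable $L^2$-dense family of such functions is eventually used. Let $\mathcal H_j$ be the $L^2$ space generated by all variables on side $j$. Both systems are then orthonormal bases, and we set $\mathcal Ou_l=u'_l$.

Let $\mathcal G_j$ be the closed span of the new Gaussians on side $j$. Each pair $(u_l,u_l')$ contains exactly one new Gaussian, so $\mathcal O\mathcal G_1=\mathcal G_2^\perp$. Constants are orthogonal to centered Gaussians, so neither subspace is zero.

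At finite $n$, use the same functions and coefficients. Define the vector of a new Gaussian by applying $O$ or $O^{\mathsf T}$ to the vector of its partner. We show by induction that the joint empirical laws converge in $W_2$. The vector being multiplied has $\|\cdot\|_n$-norm tending to one and is asymptotically orthogonal to the earlier basis vectors. By F2 its image is, up to $o(1)$, uniform on a sphere in a subspace of fixed codimension. It therefore equals an independent $\mathcal N(0,I_n)$ vector up to $o(1)$ in $\|\cdot\|_n$. The law of large numbers completes the induction.

Write $x\rightsquigarrow X$ if there are Lipschitz functions $f_p$ of finitely many variables such that $f_p\to X$ in $L^2$ and their vector versions tend to $x$ in $\operatorname{dist}$. By the convergence just shown, any other such sequence tending to $X$ works as well. Choosing finite combinations of basis elements proves the claim for $O$ and $O^{\mathsf T}$. Choosing bounded $f_p$ proves it for multiplication by a function of $a$. The other claims follow from the triangle inequality. □

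From now on we identify $\mathcal H_1$ and $\mathcal H_2$ through $\mathcal O$, so that

$$\mathcal H=\mathcal G_1\oplus\mathcal G_2.$$

An element of $\mathcal H$ can be read as a random variable on either side, and $\mathbb E_j$ indicates the reading. The Hessian $H$ of $\mathcal L_s$ is multiplication by $sa$ on side 2.

## A.3 Stationary Point and Local Convexity

Let $s_*$ be regular, and fix $0<\gamma_0\le\gamma_*$ with $\gamma_0<1/V_{\max}$. In this section $\gamma\in[\gamma_0,\gamma_*]$ and $s=s(\gamma)$. All constants are uniform on this compact interval.

**Lemma A.3.** *There are unit vectors $Z_j\in\mathcal G_j$, continuous in $\gamma$, with the following property. Put $h=\gamma w+\sqrt\gamma Z_1$ in (2), and let $e=m^\gamma-w$. Then*

$$e=v\big(\sqrt\gamma Z_1+\sqrt\kappa Z_2\big)=V_2\big(\sqrt{sa}\,\xi_s+\sqrt\kappa Z_2\big),\tag{8}$$

$$g^\gamma:=\nabla\mathcal L_s(m^\gamma)=\sqrt\kappa Z_2-\kappa e=\gamma m^\gamma-h.\tag{9}$$

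*Proof.* We show that one VAMP iteration is a contraction of the unit sphere of $\mathcal G_1$.

Let $Z_1$ lie on this sphere and define $e$ as in the statement. Then $\|e\|^2=v$. Since $\partial m^\gamma/\partial h=V_1$, Gaussian integration by parts shows that the projection of $e$ on $\mathcal G_1$ is $v\sqrt\gamma Z_1$. As $v-\gamma v^2=\kappa v^2$, the vector

$$Z_2=\frac{e-v\sqrt\gamma Z_1}{v\sqrt\kappa}$$

is a unit vector of $\mathcal G_2$.

On side 2 put $\hat e=V_2(\sqrt{sa}\,\xi_s+\sqrt\kappa Z_2)$. Then $\|\hat e\|^2=\mathbb EV_2=v$, and the projection of $\hat e$ on $\mathcal G_2$ is $v\sqrt\kappa Z_2$. Hence

$$Z_1^+=\frac{\hat e-v\sqrt\kappa Z_2}{v\sqrt\gamma}$$

is a unit vector of $\mathcal G_1$.

Jointly Gaussian standard variables $Z,\tilde Z$ satisfy

$$\mathbb E\big(f(Z)-f(\tilde Z)\big)^2\le\mathbb Ef'(Z)^2\;\mathbb E(Z-\tilde Z)^2.$$

This follows from the Hermite expansion and the bound $1-r^p\le p(1-r)$ for their correlation $r$. Apply it conditionally on $(\ell,w)$ to $e-v\sqrt\gamma Z_1$, whose derivative in $Z_1$ is $\sqrt\gamma(V_1-v)$. For two inputs we obtain

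$$\|Z_2-\tilde Z_2\|^2\le\frac{\gamma r_1}\kappa\|Z_1-\tilde Z_1\|^2,\qquad\|Z_1^+-\tilde Z_1^+\|^2=\frac{\kappa r_2}\gamma\|Z_2-\tilde Z_2\|^2.$$

The equality holds because $a$ is independent of $\mathcal G_2$.

So $Z_1\mapsto Z_1^+$ contracts by the factor $\sqrt\chi<1$. It has a unique fixed point, which is continuous in $\gamma$. There $\hat e=e$, which gives (8). By (7) and (8), $g^\gamma=sa\,e-\sqrt{sa}\,\xi_s=\sqrt\kappa Z_2-\kappa e$. Substituting $\sqrt\kappa Z_2=e/v-\sqrt\gamma Z_1$ gives (9). □

The next lemma is the key step. It says that the objective is strongly convex at this point, even if the variances are perturbed in $L^2$. The Gaussian components are treated as in the variational bounds for sums of free operators (Lehner, 1999). The two directions that depend on the stationary point need a separate computation, and this is where $\chi<1$ is essential.

**Lemma A.4.** *There are $c_0,\varepsilon_0>0$ with the following property. Let $\tilde V$ be a side-1 variable with values in $(0,V_{\max}]$ and $\|\tilde V-V_1\|\le\varepsilon_0$. Then for all $\delta\in\mathcal H$,*

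$$\mathbb E_1[\delta^2/\tilde V]+\langle\delta,(H-\gamma)\delta\rangle\ge c_0\|\delta\|^2.$$

*Proof.* Stability gives

$$\beta:=\frac1{1+r_1}+\frac1{1+r_2}-1=\frac{1-\chi}{(1+r_1)(1+r_2)}>0.$$

Put $\mu_j=1/\big((1+r_j)(1+\beta)\big)$, so that $\mu_1+\mu_2=1$.

*Step 1: splitting $\delta$.* By (8) and (9), $g^\gamma=v\sqrt{\gamma\kappa}\,(\sqrt\gamma Z_2-\sqrt\kappa Z_1)$. Thus $e$ and $g^\gamma$ form an orthogonal basis of $\operatorname{span}(Z_1,Z_2)$, with $\|e\|^2=v$ and $\|g^\gamma\|^2=\gamma\kappa v$. Decompose orthogonally

$$\delta=G_1+G_2+c_1e+c_2g^\gamma,\qquad G_j\in\mathcal G_j,\quad G_j\perp Z_j.$$

Write $\delta=\delta_1+\delta_2$ with

$$\delta_1=G_1+\mu_1c_1e,\qquad\delta_2=G_2+\mu_2c_1e+c_2g^\gamma.$$

On side 1, $G_1$ is independent of $(\ell,w,Z_1)$, and $\mathbb E_1[e^2\mid\ell,h]=V_1$. On side 2, conditionally on $a$, the variables $G_2,e,g^\gamma$ are uncorrelated by (8) and (9). Their conditional variances are $\|G_2\|^2$, $V_2$ and $\kappa-\kappa^2V_2$.

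Consequently, if $U_j$ is a bounded function of $V_j$, then

$$\sum_j\mathbb E_j[U_j\delta_j^2]=\sum_j\mathbb E[U_j]\,\|G_j\|^2+c_1^2\sum_j\mu_j^2\,\mathbb E[U_jV_j]+c_2^2\,\mathbb E[U_2(\kappa-\kappa^2V_2)].\tag{10}$$

For $U_j=V_j$, the coefficients of $c_1^2$ and $c_2^2$ are respectively

$$\frac{v^2}{1+\beta}<v\|e\|^2\qquad\text{and}\qquad\gamma\kappa v^2-\kappa^2v^2r_2<v\|g^\gamma\|^2.\tag{11}$$

The second inequality is strict because $a$ is not constant.

*Step 2: shifting the variances.* For small $\epsilon>0$ define

$$\frac1{U_j}=\frac1{V_j}-\frac{\epsilon}{1+r_j},\qquad\frac1{\tilde U}=\frac1{\tilde V}-\frac\epsilon{1+r_1}.$$

Since $V_j\le V_{\max}$, we have $U_j=V_j+O(\epsilon)$ and $\mathbb EU_j=v+\epsilon v^2+O(\epsilon^2)$. The strict inequalities (11) survive this perturbation. Hence (10) is at most $(v+\epsilon v^2+C\epsilon^2)\|\delta\|^2$.

On side 1, $G_1$ is Gaussian and $e$ is bounded, so $\mathbb E_1\delta_1^4\le C\|\delta\|^4$. Replacing $U_1$ by $\tilde U$ in the left side of (10) therefore adds at most $C\varepsilon_0\|\delta\|^2$.

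*Step 3: duality.* By the Cauchy–Schwarz inequality,

$$\|\delta\|^4=\big(\langle\delta,\delta_1\rangle+\langle\delta,\delta_2\rangle\big)^2\le\Big(\mathbb E_1\frac{\delta^2}{\tilde U}+\mathbb E_2\frac{\delta^2}{U_2}\Big)\big(\mathbb E_1[\tilde U\delta_1^2]+\mathbb E_2[U_2\delta_2^2]\big).$$

By Step 2, the first factor on the right is at least $(1/v-\epsilon-C\epsilon^2-C\varepsilon_0)\|\delta\|^2$.

Finally, $H=1/V_2-\kappa$ and $\gamma+\kappa=1/v$. So the expression in the lemma equals that first factor plus $\big((1+\beta)\epsilon-1/v\big)\|\delta\|^2$. It is therefore at least

$$(\beta\epsilon-C\epsilon^2-C\varepsilon_0)\|\delta\|^2.$$

Choose $\epsilon$ small, and then $\varepsilon_0$ small. □

## A.4 Convergence

Consider the following flow in $\mathcal H^{\mathcal K}$, where $m$ is the mean of $q=\operatorname{softmax}(\theta)$ on side 1:

$$\dot\theta(k)=\ell(k)-\theta(k)-\tfrac\gamma2k^2+k\big(\gamma m-\nabla\mathcal L_s(m)\big).\tag{12}$$

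The right side is globally Lipschitz. By (9), $\theta^\gamma(k)=\ell(k)+hk-\gamma k^2/2$ is an equilibrium, and it is continuous in $\gamma$.

**Lemma A.5.** *There is $r>0$ such that, for every $\gamma\in[\gamma_0,\gamma_*]$, the flow converges to $\theta^\gamma$ from every point within distance $r$. If $\gamma<1/V_{\max}$, it converges from every point.*

*Proof.* Let $\Delta=\theta-\theta^\gamma$, $\delta=m-m^\gamma$ and $D=\mathbb E_1\mathrm{KL}(q^\gamma\|q)$. Then

$$\dot\Delta(k)=-\Delta(k)-k(H-\gamma)\delta,\qquad-\dot D=P+\langle\delta,(H-\gamma)\delta\rangle,\tag{13}$$

where $P=\mathbb E_1\sum_k(q(k)-q^\gamma(k))\Delta(k)$. This is the expected symmetrized KL divergence, so $P\ge D$.

Interpolate by $q_\tau=\operatorname{softmax}(\theta^\gamma+\tau\Delta)$, and put $\tilde V=\int_0^1\operatorname{Var}_{q_\tau}(k)\,d\tau$. Pointwise,

$$\delta=\int_0^1\operatorname{Cov}_{q_\tau}(k,\Delta)\,d\tau,\qquad\sum_k(q(k)-q^\gamma(k))\Delta(k)=\int_0^1\operatorname{Var}_{q_\tau}(\Delta)\,d\tau.$$

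The Cauchy–Schwarz inequality gives $P\ge\mathbb E_1[\delta^2/\tilde V]$.

The variable $\tilde V$ is a bounded continuous function of $(q^\gamma,q)$ on the open simplex, and it equals $V_1$ when $q=q^\gamma$. The laws of $q^\gamma$ are tight in the open simplex, uniformly in $\gamma$. By Pinsker's inequality there is therefore $D_0>0$ such that $D\le D_0$ implies $\|\tilde V-V_1\|\le\varepsilon_0$.

In this region Lemma A.4 gives $-\dot D\ge c_0\|\delta\|^2$. If $\gamma<1/V_{\max}$, the same bound holds everywhere with $c_0=1/V_{\max}-\gamma$, because $H\succeq0$. In both cases

$$D\le P\le-\dot D+\gamma\|\delta\|^2\le-(1+\gamma/c_0)\dot D.$$

So the region is invariant and $D\to0$. Then $\delta\to0$ by Pinsker's inequality, and $\Delta\to0$ by (13). Since $D\le C\|\Delta\|^2$, the region contains a ball of uniform radius. □

*Proof of Theorem 1.* Choose $\gamma_0<\dots<\gamma_M=\gamma_*$ so that consecutive equilibria are within distance $r/2$. If $\gamma_*<1/V_{\max}$, take $\gamma_0=\gamma_*$. By Lemma A.5 there are finite durations for which the concatenated flow, started at $\ell$, ends as close to $\theta^{\gamma_*}$ as we wish. Fix these durations.

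The Euler scheme for (12) with step $\rho$ tends to this flow as $\rho\to0$. Let $\bar q_t$ be the same scheme run in $\mathbb R^n$. For fixed $\rho$ it has finitely many steps, so Lemma A.2 relates it to the scheme in $\mathcal H$. By (8), $\mathbb E_2[ae^2]=\mathbb E[aV_2]$. Both conclusions of the theorem therefore hold for the final $\bar q$ when $\rho$ is small.

It remains to show that the stochastic iterates $q_t$ satisfy

$$\lim_{\rho\to0}\limsup_n\max_t\mathbb E\|q_t-\bar q_t\|_n^2=0.\tag{14}$$

With probability tending to one, $\|\ell\|_n\le C$ and $\|\nabla\mathcal L_s(x)\|_n\le C$ for all $s\le s_*$ and all $x\in\operatorname{conv}(\mathcal K)^n$. We condition on data with this property. Each $d_i=(A^{\mathsf T}A)_{ii}$ is a quadratic form in a uniform unit vector, with conditional variance $O(1/n)$. Hence $\mathbb E\|d-\bar a\|_n^2\to0$. In every stage, $\lambda H_{ii}=\gamma d_i/\bar a$.

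Let $\zeta_t$ be the estimator at step $t$ minus its conditional mean. Define the accumulated noise by $\Xi_0=0$ and $\Xi_{t+1}=(1-\rho)\Xi_t-\rho\zeta_t$.

The factor $1/q_i(k)$ in DARN is unbounded, so we use a stopping time. Put

$$B_{t,i}=|\ell_i|+\rho\sum_{t'<t}|\nabla_i\mathcal L(m_{t'})|,$$

with the loss used at step $t'$. Then $\|B_t\|_n\le C$. For $R\ge1$, let $\tau_i$ be the first step at which $B_{t,i}>R$ or $|\Xi_{t,i}|>1$.

Before $\tau_i$, equations (1) and (3) give $\min_kq_{t,i}(k)\ge\exp(-CR)$. The process $(1-\rho)^{-t}\Xi_{t,i}$, stopped at $\tau_i$, is a martingale, and $(1-\rho)^{-t}\le C$ during training. Doob's inequality gives

$$\frac1n\sum_i\mathbb E\max_{t\le\tau_i}|\Xi_{t,i}|^2\le\exp(CR)\,\rho^2\sum_t\mathbb E\|g_t\|_n^2\le\rho\exp(CR).$$

The fraction of coordinates for which $B_{t,i}$ ever exceeds $R$ is at most $C/R^2$. Therefore

$$\frac1n\sum_i\mathbb E\min\big(1,\max_t|\Xi_{t,i}|^2\big)\le\frac C{R^2}+\rho\exp(CR)=:\omega(\rho).$$

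With $R=\sqrt{\log(1/\rho)}$, we have $\omega(\rho)\to0$ as $\rho\to0$.

The softmax is bounded and Lipschitz. Up to constants in $k$, the mean update (3) is Lipschitz in $m$ for the norm $\|\cdot\|_n$. Hence

$$\mathbb E\|q_t-\bar q_t\|_n^2\le C\omega(\rho)+C\,\mathbb E\|d-\bar a\|_n^2+C\rho\sum_{t'<t}\mathbb E\|q_{t'}-\bar q_{t'}\|_n^2.$$

Gronwall's inequality gives (14). □

## A.5 Exactness and Necessity

We use an area argument, as in Deshpande & Montanari (2014). See Liu et al. (2021) for area identities with rotationally invariant designs. The idea is that the errors achieved by training integrate to exactly the entropy of the prior, which leaves no room for a better estimate.

*Proof of Theorem 2.*

*Step 1: regularity.* By Lemma A.1, $s(\gamma)$ is continuous on a maximal interval $(0,\bar\gamma)$. It tends to $0$ at the left end and to $\infty$ at the right end. Let $\gamma_*$ be the first point where it equals $s_*$.

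Under (i), $s_*$ is regular by definition. Under (ii), every $\gamma\le\gamma_*$ satisfies $\gamma v\le s\bar aV_{\max}\le\frac12$. Thus $\kappa v\ge\frac12$, and Lemma A.1(5) gives $\chi<1$.

*Step 2: side information.* Let $\mathbf 1_w$ be the one-hot vector of $w$. For $u\ge0$, additionally observe $b_i=\sqrt u\,\mathbf 1_{w_i}+\mathcal N(0,I)$. The result is our model with the prior logits $\ell_i+\sqrt u\,b_i$. We mark its scalar quantities by $u$, and note that $v_u\le v_0$.

Under (ii), $s_*$ is regular for every $u$, because Step 1 holds for any prior.

Under (i), we claim that (i) persists for small $u$. The solution $s_u(\gamma)$ exists by Lemma A.1(2). For small and for large $\gamma$, parts 1, 3 and 5 of that lemma give $\chi_u\le C\gamma^2v_0(\gamma)<1$, uniformly in $u$. On the remaining compact interval of $\gamma$, the claim follows from continuity in $(\gamma,u)$.

*Step 3: comparison of derivatives.* Let $S_n(s,u)=\frac1n\operatorname{Ent}(w\mid\ell,b,A,y)$ when the labels have precision $s$. At regular points define

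$$S(s,u)=\operatorname{Ent}(w\mid\ell,b,h)-\tfrac12\mathbb E\log\big(v(sa+\kappa)\big).$$

By Jensen's inequality,

$$0\le\mathbb E\log\big(v(sa+\kappa)\big)\le\log(1+s\bar av).\tag{15}$$

By Lemma A.1(4), $\gamma$ is continuous in $(s,u)$, and it is continuously differentiable in $s$ and in $u>0$. In the differential of $S$, the terms in $d\gamma$ and $d\kappa$ cancel, by F1 and $\mathbb EV_1=\mathbb EV_2=v=1/(\gamma+\kappa)$. What remains is

$$-2\,\partial_sS=\mathbb E[aV_2],\qquad-2\,\partial_uS=\mathbb E|\mathbf 1_w-q^\gamma|^2.\tag{16}$$

At finite $n$, with $m^{\rm post}$ the posterior mean, F1 gives

$$-2\,\partial_sS_n=\tfrac1n\mathbb E\|A(w-m^{\rm post})\|^2,\qquad-2\,\partial_uS_n=\mathbb E\|\mathbf 1_w-q^{\rm post}\|_n^2.\tag{17}$$

The errors (17) are uniformly bounded and are the smallest possible. By Theorem 1, training asymptotically achieves the errors (16). Reverse Fatou's lemma now gives the following comparison: along a segment of regular points on which $s$ or $u$ increases, the decrease of $S_n$ is asymptotically at most the decrease of $S$.

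*Step 4: the two ends.* As $s\to0$, both $S_n(s,0)$ and $S(s,0)$ tend to $\operatorname{Ent}(w\mid\ell)$, the former uniformly in $n$. Step 3 yields

$$\liminf_nS_n(s_*,0)\ge S(s_*,0).\tag{18}$$

Now start at $(s_*,u)$ with $u\ge0$ small. Under (i) let $s\to\infty$, and under (ii) let $u\to\infty$. In both cases $v\to0$ and $sv\to0$, where for (i) we use Lemma A.1(1) and (3).

By (15) and Fano's inequality, $S\to0$ along this path. Training achieves mean squared error $v$, so Fano's inequality applied to each coordinate also gives $\limsup_nS_n\to0$. Step 3 yields

$$\limsup_nS_n(s_*,u)\le S(s_*,u).\tag{19}$$

For $u=0$, inequalities (18) and (19) prove the entropy formula.

*Step 5: the marginals.* The second error in (17) decreases in $u$. Hence the original posterior satisfies

$$\liminf_n\mathbb E\|\mathbf 1_w-q^{\rm post}\|_n^2\ge\liminf_n\frac{2\big(S_n(s_*,0)-S_n(s_*,u)\big)}u\ge\frac{2\big(S(s_*,0)-S(s_*,u)\big)}u.$$

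By (16), the right side tends to $\mathbb E|\mathbf 1_w-q^*|^2$ as $u\to0$.

The output $q$ of training is conditionally independent of $w$ given the data. Therefore

$$\mathbb E\|q-q^{\rm post}\|_n^2=\mathbb E\|\mathbf 1_w-q\|_n^2-\mathbb E\|\mathbf 1_w-q^{\rm post}\|_n^2.$$

By Theorem 1, the first term on the right can be brought arbitrarily close to $\mathbb E|\mathbf 1_w-q^*|^2$. □

*Proof of Theorem 3.* Suppose that stationary points $q$ satisfy $\mathbb E\|q-q^{\rm post}\|_n^2\to0$ along a subsequence.

The proofs above show that $q^{\rm post}$ is a limit in $\operatorname{dist}$ of Euler iterates whose representatives tend to $q^*$. By Lemma A.2, $q\rightsquigarrow q^*$ along the subsequence. By (9), $\nabla\mathcal L(m)\rightsquigarrow\gamma_*m^*-h$.

Stationarity means

$$\log q_i(k)-\ell_i(k)+k\nabla_i\mathcal L(m)+s_*d_i\,C(k;q_i)\doteq0\quad\text{for all }i.$$

The joint empirical laws converge, and $q^*$ lies in the open simplex almost surely. So the identity passes to the limit:

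$$hk-\tfrac{\gamma_*}2k^2+k(\gamma_*m^*-h)+s_*\bar a\,C(k;q^*)\doteq0.$$

This says that $C(k;q^*)\doteq\frac{\lambda_*}2(k-m^*)^2$ almost surely.

For $J^\lambda$ with $\lambda\ne\lambda_*$, this would make $(k-m^*)^2$ constant in $k$. That requires two letters with $m^*$ at their midpoint, an event of probability zero. Unbiased estimators have the mean of $J^1$, and $\lambda_*<1$. □

## A.6 Examples

*Proof of Corollary 1.* Here $\bar a=\alpha$. The Marchenko–Pastur equation turns (4) into $1/v=\kappa+\alpha s/(1+sv)$, that is,

$$\frac1{s(\gamma)}=\frac\alpha\gamma-v(\gamma).$$

This gives the formula for $\lambda_*$. The right side tends to zero as $\gamma\to\infty$, and its derivative is $\mathbb EV_1^2-\alpha/\gamma^2$. If $\alpha>\alpha_c$, the derivative is negative everywhere. The right side is then positive, so $s(\gamma)$ exists and $s'(\gamma)>0$ for all $\gamma$. Condition (ii) is a direct substitution. □

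*Proof of Corollary 2.* Equation (4) gives $sa_0\le\gamma\le sca_0$. Hence $V_2$ ranges over an interval of length

$$\frac{c-1}{sca_0+\kappa}\cdot\frac{sa_0}{sa_0+\kappa}\le(c-1)\gamma v^2.$$

It follows that $\chi\le\frac14(c-1)^2\gamma^2\operatorname{Var}V_1<\frac14(c-1)^2\alpha_c\le1$. The solution $s(\gamma)$ exists because $\gamma v<1=\mathbb P(a>0)$. □
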